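\documentclass[12pt]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{times}

\newcommand{\R}{{\mathbb R}}
\newcommand{\N}{{\mathbb N}}
\newcommand{\Hc}{{\mathcal H}^1_\infty}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem*{CondH}{Condition (H)}
\newtheorem*{CondHy}{Condition (H$_y$)}
\numberwithin{equation}{section}

\begin{document}
\title{Sharp conditions for the non-occurrence of gap for one-dimensional
vectorial autonomous functionals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
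\noindent
Let $F(y)=\int_0^1L(y,y')\,dt$, where $L:\R^n\times\R^n\to[0,+\infty]$ is merely
Borel. Assume that, at almost every point $z$, one can make progress in any given
direction, with bounded speed, at a cost at most $g(z)$ per unit length. We prove
that there is no Lavrentiev gap if, locally,
\[
\int^{+\infty}|\{g>\lambda\}|^{1/n}\,d\lambda<+\infty,\qquad
\liminf_{\lambda\to+\infty}\lambda\,\Hc(\{g>\lambda\})=0,
\]
where $\Hc$ is the Hausdorff content. This holds with one end-point condition, and
with two if $L$ is real valued. Examples show that neither bound on the size of the
level sets can be relaxed, so this is an optimal form of the theorem of Alberti and
Serra Cassano. The main tool is a controllability theorem for vector fields that are
only measurable.
\end{abstract}

\section{Introduction}
The natural space in which to minimize an integral functional
\[F(y)=\int_0^1L(t,y(t),y'(t))\,dt,\qquad L\ge0,\]
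under one or two end-point conditions, is that of the absolutely continuous maps
$y:[0,1]\to\R^n$. The Lipschitz maps are dense in this space, and still they may
yield a strictly larger infimum. This is the Lavrentiev phenomenon. When it occurs,
minimizing $F$ over piecewise affine functions gives the wrong value, however fine
the mesh.

The examples of Mani\`a \cite{Mania} and of Ball and Mizel \cite{BM} show that this
happens for polynomial Lagrangians depending on $t$. For autonomous Lagrangians
$L=L(y,v)$, the reference result is due to Alberti and Serra Cassano
\cite[Theorem 2.4]{ASC}: with one end-point condition, there is no gap if $L$ is
Borel and
\begin{equation}\tag{B}
\forall K>0\quad\exists r>0\qquad \sup\,\{L(z,v):\,|z|\le K,\ |v|\le r\}<+\infty.
\end{equation}
Mariconda \cite{M1} proved that both end-points can be preserved if $L$ is bounded
on bounded sets. For radially convex Lagrangians, he obtained in \cite{M2} criteria
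in which boundedness is required only inside the effective domain.

Cerf and Mariconda \cite{CM} asked how sharp (B) is, and they studied the case
$n=1$. They found a real valued autonomous Lagrangian which exhibits the phenomenon,
so that some hypothesis is needed. They also proved that (B) can be replaced by their
Condition (R): $L$ is locally bounded on the graphs of two locally Lipschitz
functions $\rho^-<0<\rho^+$. Their work leaves three questions. What takes the place
of (R) when $n\ge2$? Is any regularity of the vector fields needed? Above all, since
each of the above criteria asks $L$ to be bounded on some set, how singular must $L$
be for the phenomenon to appear?

The purpose of this paper is to answer these questions. We say that a Borel function
$g:\Omega\to[0,+\infty[$ is a \emph{gauge} for $L$ on an open set
$\Omega\subset\R^n$ if there is $M\ge1$ such that, for almost every $z\in\Omega$,
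\begin{equation}\label{gauge}
\forall\xi\in\mathbb S^{n-1}\quad\exists v\in\R^n\qquad |v|\le M,\quad
1+L(z,v)\,\le\,g(z)\;\xi\cdot v.
\end{equation}
Thus $g(z)$ bounds the time and the energy spent per unit of progress in the
direction $\xi$. The velocity $v$ need not be parallel to $\xi$, and $n+1$ velocities
may serve all the directions. We denote by $|E|$ the Lebesgue measure of a set $E$ and
by $\Hc(E)$ its one-dimensional Hausdorff content.

\begin{CondH}
On every ball of $\R^n$, the Lagrangian $L$ has a gauge $g$ such that
\begin{equation}\tag{H$_1$}\label{H1}
\int^{+\infty}\big|\{g>\lambda\}\big|^{1/n}\,d\lambda\,<\,+\infty,
\end{equation}
\begin{equation}\tag{H$_2$}\label{H2}
\liminf_{\lambda\to+\infty}\ \lambda\,\Hc\big(\{g>\lambda\}\big)\,=\,0.
\end{equation}
\end{CondH}
\noindent
Our main result (Theorem~\ref{thm:main}) is that (H) excludes the gap for the problem
with one end-point condition, and also for the problem with two if $L$ is real valued.
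No continuity, convexity or growth is assumed. Both (B) and (R) correspond to a
constant gauge. Condition (H) allows gauges in $L^1$ if $n=1$, in $BV$ if $n=2$, and
in $W^{1,r}$, $r>n-1$, if $n\ge3$. Such functions may be unbounded on every open set.

Among the conditions on the measure and the content of the level sets of a gauge, (H)
is the weakest possible (Corollary~\ref{cor:iff}). Its two parts rule out two
different mechanisms. Without \eqref{H1}, the Lipschitz trajectories may be trapped at
a point, as in \cite{CM}. Without \eqref{H2}, and only if $n\ge2$, a gap may be
created by a Cantor set, even though nearby points are always joined by Lipschitz
paths of small energy. We do not claim that (H) is necessary for each individual
Lagrangian. In particular it does not cover the state constraints allowed in
\cite{M2}.

As in \cite{ASC,CM}, we remove the fast part of a trajectory and we fill the holes.
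Two difficulties are new. First, the holes can no longer be filled with segments: we
have to follow vector fields which are only measurable, and which may have no integral
curves. We prove that such fields, if they positively span $\R^n$ in a quantitative
way, steer any point exactly to any other one (Theorem~\ref{thm:control}). For regular
fields, controllability under positive spanning goes back to Petrov \cite{Petrov}. A
weak Chow theorem for Sobolev fields is given in \cite{KST}, and fragments of curves
tangent to a measurable field appear in the theory of Alberti representations
\cite{Schioppa}. Our proof rests on Alberti's Lusin type theorem \cite{Alberti}.
Second, when $g$ is unbounded, a short part of a trajectory may be expensive to
replace. We go around it, along the boundaries of suitable balls. This step is close
in spirit to the Lusin property with respect to $\Hc$ proved by Bourgain, Korobkov and
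Kristensen \cite{BKK}.

\section{The functional, the gap and the phenomenon}
\subsection{The functional}
From now on $n\ge1$, $I=[0,1]$, and $L:\R^n\times\R^n\to[0,+\infty]$ is Borel. A
\emph{path} is an absolutely continuous map $z:[a,b]\to\R^n$, and $b-a\ge0$ is its
\emph{duration}. For a Borel function $\Phi:\R^n\times\R^n\to[0,+\infty]$ and a
measurable set $C\subset[a,b]$, we write
\[\Phi[z,C]=\int_C\Phi(z(t),z'(t))\,dt,\qquad \Phi[z]=\Phi\big[z,[a,b]\big].\]
These quantities are invariant under translations of time, and they add up when paths
are concatenated. We study the problem
\begin{equation}\tag{P}
\min F(y)=L[y],\qquad y\in W^{1,1}(I,\R^n),\quad y(0)=0,
\end{equation}
and the problem (P$'$) in which $y(1)$ is prescribed as well.

The content $\Hc(E)$ is the infimum of $\sum_i\diam B_i$ over the countable coverings
of $E$ by open balls $B_i$. We have $|E|^{1/n}\le\Hc(E)$, with equality if $n=1$. The
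letter $c_n$ stands for constants depending only on $n$.

\subsection{The Lavrentiev gap and phenomenon}
We use the terminology of \cite{CM}.
\begin{definition}[No gap]
Let $1\le p<+\infty$ and let $y\in W^{1,p}(I,\R^n)$ be admissible, with
$F(y)<+\infty$. There is \emph{no Lavrentiev gap} at $y$ for (P), or for (P$'$), if
one can find maps $y_h$, $h\in\N$, such that:
\begin{enumerate}
\item each $y_h$ is Lipschitz and satisfies the end-point conditions of the problem;
\item $F(y_h)\to F(y)$;
\item $y_h\to y$ in $W^{1,p}(I,\R^n)$.
\end{enumerate}
\end{definition}
\begin{definition}[No phenomenon]
There is \emph{no Lavrentiev phenomenon} for (P), or for (P$'$), if the infimum of the
problem is unchanged when only Lipschitz maps are admitted.
\end{definition}

\section{Occurrence of the Lavrentiev gap for (P)}\label{sec:examples}
We begin with two examples, one for each part of Condition (H). Both Lagrangians are
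real valued and convex in $v$. Both involve a Borel function $a:\R^n\to[1,+\infty[$,
equal to $1$ outside a bounded set. Let $e_1$ be the first vector of the canonical
basis. The function $\tau(s)=\int_0^sdr/a(re_1)$ has a positive derivative almost
everywhere, hence its inverse is absolutely continuous on $I$. The path
$y_*(t)=\tau^{-1}(t)\,e_1$ satisfies
\begin{equation}\label{ystar}
y_*(0)=0,\qquad y_*'=a(y_*)\,e_1\quad\text{a.e. on }I.
\end{equation}
In this section $\alpha:\,]0,+\infty[\,\to\,]0,+\infty[$ is a non-increasing function.

\subsection{A point that cannot be left}
The first example is a variant of those of \cite{CM,CM2}.
\begin{proposition}\label{prop:point}
Assume that $\int^{+\infty}\alpha=+\infty$. There is a Lagrangian with a gauge $g$ on
$\R^n$ satisfying $\Hc(\{g>\lambda\})\le\alpha(\lambda)$ for $\lambda>3$, such that
$\min{\rm(P)}=0$, while $F(y)\ge1$ for every Lipschitz $y$ with $y(0)=0$.
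\end{proposition}
\begin{proof}
The function $\alpha_1(\lambda)=\min\{\alpha(\lambda),1/\lambda\}$ is still not
integrable at infinity, because $\int_{\lambda/2}^\lambda\alpha_1\ge1/2$ whenever
$\alpha(\lambda)\ge1/\lambda$. We set $a(0)=1$ and
\[a(z)=1+\big|\{\lambda>3:\,\alpha_1(\lambda)>2|z|\}\big|\quad(z\ne0),\qquad
L(z,v)=|v-a(z)e_1|.\]
Taking $v=\xi$ in \eqref{gauge}, we see that $g=2+a$ is a gauge. For $\lambda>3$, the
set $\{g>\lambda\}$ lies in the ball $B(0,\alpha(\lambda)/2)$. By \eqref{ystar},
$F(y_*)=0$.

The function $a$ is bounded away from any neighbourhood of the origin, and Fubini's
theorem gives $\int_0^Ra(re_1)\,dr=+\infty$ for all $R>0$. Let $y$ be Lipschitz with
$y(0)=0$. If $y\equiv0$, then $F(y)=1$. Otherwise
\[\|y'\|_\infty\int_Ia(y)\,dt\ \ge\ \int_Ia(y)\,|y'|\,dt\ \ge\
\int_0^{\max|y|}a(re_1)\,dr=+\infty,\]
and $F(y)=+\infty$.
\end{proof}

\subsection{A Cantor set}
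The second example is calibrated by an extension of a devil's staircase. For smooth
non-autonomous Lagrangians, minimizers which are singular on a Cantor set were
constructed by Davie \cite{Davie}.
\begin{proposition}\label{prop:cantor}
Let $n\ge2$ and $0<\ell\le1/4$, and let $\alpha$ be arbitrary. There is a Lagrangian
with a gauge $g$ on $\R^n$ satisfying
\[\forall\lambda\ge16\qquad |\{g>\lambda\}|^{1/n}\le\alpha(\lambda),\qquad
\lambda\,\Hc(\{g>\lambda\})\le80\,\ell,\]
such that $\min{\rm(P)}=0$, while $F(y)\ge\ell$ for every Lipschitz $y$ with $y(0)=0$.
\end{proposition}
\begin{proof}
\emph{The Lagrangian.} Let $\Sigma_0=[0,\ell]$ and $\ell_0=\ell$. To obtain
$\Sigma_k$, we cut each interval of $\Sigma_{k-1}$ into an even number, at least four,
of closed intervals of the same length $\ell_k$, and we keep every second one. We take
$\ell_k$ so small that
\begin{equation}\label{lk}
5^n\ell_k^{\,n-1}\le\alpha(2^{k+4})^n\qquad(k\ge1).
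\end{equation}
Thus $\Sigma_k$ consists of $N_k=2^{-k}\ell/\ell_k$ intervals, at mutual distances at
least $\ell_k$. We regard the null set $\Sigma=\bigcap_k\Sigma_k$ as a subset of the
axis $\R e_1$, and we set $d(z)=\dist(z,\Sigma)$. Let $\mu$ be the measure on $\Sigma$
which gives the mass $2^k\ell_k$ to each interval of $\Sigma_k$. Its distribution
function $f$ is continuous, with $f(0)=0$ and $f(\ell)=\ell$. For
$z=(s,\zeta)\in\R\times\R^{n-1}$ and $h=|\zeta|$, we define
\[\phi(z)=\frac12\int_{-1}^1f(s+th)\,dt.\]
The function $\phi$ is continuous, and it is constant near each point of
$\R e_1\setminus\Sigma$. For $h>0$ it equals $\frac1{2h}\int_{s-h}^{s+h}f$. Hence it
is of class $C^1$ outside $\Sigma$, and
\begin{equation}\label{gradphi}
|\nabla\phi(z)|\le\frac{\mu([s-h,s+h])}{h}\qquad(h>0).
\end{equation}
For $z\notin\Sigma$ we set $a(z)=2^k$, where $k\ge0$ is the least integer such that
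$d(z)\ge2\ell_k$. On $\Sigma$ we set $a=1$ and $\nabla\phi=0$. Our Lagrangian is
\[L(z,v)=|v-a(z)e_1|+|\nabla\phi(z)\cdot v|.\]
Since $\nabla\phi$ vanishes on the axis, $F(y_*)=0$.

\emph{The gauge.} Suppose that $\nabla\phi(z)\neq0$ and $a(z)=2^k$. By
\eqref{gradphi}, the interval $[s-h,s+h]$ meets $\Sigma$, so that
$2\ell_k\le d(z)\le2h$. This interval then meets at most $3h/\ell_k$ intervals of
$\Sigma_k$, and \eqref{gradphi} gives $|\nabla\phi(z)|\le3a(z)$. Therefore
$1+L(z,v)\le8a(z)$ for all $z$ and $|v|\le1$, and $g=8a$ is a gauge. If
$2^{k+3}\le\lambda<2^{k+4}$, then $\{g>\lambda\}\subset\{d<2\ell_k\}$, and the latter
set is covered by $N_k$ balls of diameter $5\ell_k$. Its content is at most
$5\cdot2^{-k}\ell\le80\ell/\lambda$. By \eqref{lk}, its measure is at most
$\alpha(\lambda)^n$ when $k\ge1$.

\emph{The lower bound.} Let $y$ be Lipschitz with $y(0)=0$. We may assume that
$F(y)\le1/4$. Then $A=\int_Ia(y)\,dt$ is finite, $A\ge1$, and $|y(1)-Ae_1|\le1/4$.
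At the point $y(1)$ we thus have $s\ge3/4$ and $h\le1/4$, whence
\begin{equation}\label{ends}
\phi(y(0))=0,\qquad\phi(y(1))=\ell.
\end{equation}
We claim that $E=y(I)\cap\Sigma$ satisfies $\mu(E)=0$. In each interval of $\Sigma_k$
that meets $E$, choose a point of $E$ and consider the open ball of radius $\ell_k/2$
around it. These balls are disjoint. None of them contains $y(I)$, so $y$ has length
at least $\ell_k/2$ in each one. In these balls $a\ge2^{k+1}$ outside $\Sigma$, and
$y'=0$ a.e. on $y^{-1}(\Sigma)$. Consequently
\[\mu(E)\le\int_{\{0<d(y)<\ell_k\}}a(y)\,|y'|\,dt.\]
As $y'$ is bounded, $a(y)|y'|$ is integrable, and the claim follows by letting
$k\to+\infty$.

The set $\phi(E)=f(E)$ has Lebesgue measure $\mu(E)=0$. By \eqref{ends}, the function
$\phi\circ y$ therefore takes almost every value of $[0,\ell]$ on the relatively open
set $O=\{t:\,y(t)\notin\Sigma\}$, where it is locally Lipschitz. We conclude that
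\[\ell\le\int_O|\nabla\phi(y)\cdot y'|\,dt\le F(y).\qedhere\]
\end{proof}

\begin{remark}\label{rem:sobolev}
If $\alpha$ decreases fast enough, this gauge satisfies \eqref{H1} and belongs to
every $L^r_{\rm loc}$, $r<+\infty$. By Lemma~\ref{lem:omega} below, nearby points are
then joined by Lipschitz paths of small energy: no point is a trap.

If $n\ge3$, we can also have a gauge in $W^{1,n-1}_{\rm loc}$. Indeed a segment has
zero $(n-1)$-capacity \cite[\S4.7]{EG}, so there are smooth functions $\chi_k\ge0$
with $\chi_k\ge1$ near $\Sigma_0$ and $\|\chi_k\|_{W^{1,n-1}}\le4^{-k}$. If the
$\ell_k$ are small enough, then $8a\le16+\sum_{k\ge1}2^{k+4}\chi_k$.
\end{remark}

\section{Paths along measurable vector fields}\label{sec:control}
\subsection{The controllability theorem}
Throughout this section, $G:\R^n\times\R^n\to[1,+\infty]$ and
$g:\R^n\to[1,+\infty[$ are Borel functions. We assume that $G(z,v)\ge|v|$, that $g$
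satisfies \eqref{H1} and \eqref{H2}, and that for almost every $z\in\R^n$
\begin{equation}\label{Gg}
\forall\xi\in\mathbb S^{n-1}\quad\exists v\in\R^n\qquad G(z,v)\le g(z)\;\xi\cdot v.
\end{equation}
Let $\mathcal S$ be the set of the continuous functions
$\phi\in W^{1,1}_{\rm loc}(\R^n)$ such that $|\nabla\phi|\le g$ a.e., and let
\[D(x,x')=\sup\,\{\phi(x')-\phi(x):\,\phi\in\mathcal S\}.\]
Distances of this kind are classical for measurable metrics, see \cite{DP}. Since
$g\ge1$, we have $D(x,x')\ge|x-x'|$.

\begin{theorem}[\textbf{Controllability}]\label{thm:control}
For all $x,x'\in\R^n$ and $\eps>0$, there is a path $w$ from $x$ to $x'$ such that
$G[w]\le D(x,x')+\eps$.
\end{theorem}

\begin{remark}
Let $K\subset\R^n\times\R^n$ be a Borel set whose sections $K(z)$ lie in a fixed ball
$B(0,M)$, $M\ge1$. Suppose that the convex hull of $K(z)$ contains $B(0,r)$ for almost
every $z$. Take $G=M$ on $K$, $G=+\infty$ elsewhere, and $g=M/r'$ with $0<r'<r$. The
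theorem shows that any two points $x,x'$ are joined, in a time at most
$|x-x'|/r+\eps$, by a Lipschitz solution of
\[w'(t)\in K(w(t))\quad\text{for a.e. }t.\]
The inclusion is neither convexified nor regularized, and the sets $K(z)$ may be empty
for $z$ in a null set.
\end{remark}

The plan is the following. A penalized problem provides a path whose cost is
controlled outside a part of small length. We cut this part out, which leaves holes of
small total $D$-size. We repeat the operation in each hole, and we finally glue all the
pieces together.

\subsection{Cutting a path}
The first lemma uses only \eqref{H1}.
\begin{lemma}\label{lem:omega}
The function $g$ is locally integrable, and there is a finite non-decreasing function
$\omega$, with $\omega(r)\to0$ as $r\to0$, having the following properties. Any two
points $x,x'$ are joined by a broken line on which the integral of $g$ is at most
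$\omega(|x-x'|)$. Moreover $D(x,x')\le\omega(|x-x'|)$.
\end{lemma}
\begin{proof}
For every measurable set $E$ and every point $b$, we have
$\int_E|z-b|^{1-n}dz\le c_n|E|^{1/n}$. Hence
\[\int_{B(b,2r)}\frac{g(z)}{|z-b|^{n-1}}\,dz\le
c_n\int_0^{+\infty}\min\big\{r,|\{g>\lambda\}|^{1/n}\big\}\,d\lambda.\]
By \eqref{H1}, the right-hand side $\omega_0(r)$ is finite and tends to $0$ with $r$.
Let $r=|x-x'|>0$ and $B=B(x,r)$. Polar coordinates around $x$ and around $x'$ give
\[\frac1{|B|}\int_B\Big(\int_{[x,b]}g\,ds+\int_{[b,x']}g\,ds\Big)\,db
\le c_n\,\omega_0(r)=:\omega(r).\]
This provides the broken line. The same estimate holds for the translates of $g$,
hence for its mollifications. Applying it to the mollifications of
$\phi\in\mathcal S$ and passing to the limit, we get $\phi(x')-\phi(x)\le\omega(r)$.
\end{proof}

The next lemma is the only place where \eqref{H2} enters. Its proof uses two classical
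devices: an exceptional set in the manner of Cartan's lemma, and the merging of balls
(see for instance \cite{Sandier}).

\begin{lemma}\label{lem:cover}
For every $\eps>0$ there is $\delta>0$ such that any set $E$ with $\Hc(E)<\delta$ is
covered by countably many pairwise disjoint open balls $W_k$ satisfying
\[\sum_k\diam W_k<\eps,\qquad \sum_k\ \sup_{x,x'\in\partial W_k}D(x,x')<\eps.\]
\end{lemma}
\begin{proof}
\emph{Merging balls.} Let $B_1,B_2,\dots$ be open balls with
$\sum\diam B_i=s<+\infty$. Two intersecting open balls lie in an open ball whose
diameter is at most the sum of theirs. By induction, we obtain finite families
$\mathcal W_m$ of disjoint open balls, of total diameter at most
$\sum_{i\le m}\diam B_i$, such that $B_m$ and each ball of $\mathcal W_{m-1}$ lie in a
ball of $\mathcal W_m$. For a given $i$, the balls of $\mathcal W_m$, $m\ge i$, which
contain $B_i$ increase to an open ball. Two such limits are equal or disjoint. Thus
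$\bigcup B_i$ is covered by disjoint open balls of total diameter at most $s$.

If $n=1$ this proves the lemma. Indeed the second sum is then at most the integral of
$g$ over $W=\bigcup W_k$, which is bounded by
$\int_0^{+\infty}\min\{|W|,|\{g>\lambda\}|\}\,d\lambda$. We assume from now on that
$n\ge2$.

\emph{An exceptional set.} Let $\eta>0$. By \eqref{H2}, there is $\lambda\ge1$ such
that $\{g>\lambda\}$ is covered by balls $B_i=B(b_i,r_i)$ with
$\sum2r_i<\delta:=\eta/\lambda$. Let $\nu$ be the measure obtained by placing a mass
$2r_i$ at each $b_i$, and let
\[V=\bigcup_iB(b_i,2r_i)\ \cup\
\Big\{x:\ \nu(B(x,r))>\frac r{4\sqrt n}\ \text{ for some }r>0\Big\}.\]
Vitali's covering lemma gives $\Hc(V)\le c_n\delta$. We claim that
\begin{equation}\label{lip}
\forall x,x'\notin V\qquad D(x,x')\le16\sqrt n\,\lambda\,|x-x'|.
\end{equation}
Let $\phi\in\mathcal S$, $x\notin V$, $r>0$, and let $Q(x,r)=x+\,]-r,r[^n$. If $B_i$
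meets $Q(x,r)$, then $|x-b_i|<\sqrt n\,r+r_i$ and $r_i\le|x-b_i|/2$, so that
$b_i\in B(x,2\sqrt n\,r)$. The total diameter of these balls is therefore at most
$r/2$. Fix $j\in\{1,2\}$. For a set of positive measure of values of $t$ with
$|t-x_j|<r/2$, the slice
\[S=\{z\in Q(x,r):\,z_j=t\}\]
meets no $B_i$. For almost all of these values, the restriction of $\phi$ to $S$ is a
continuous Sobolev function whose gradient is bounded by $\lambda$. Its oscillation is
then at most $2\sqrt n\,\lambda r$.

Choose such a slice $S_k$ in $Q(x,2^{-k}r)$ for each $k\ge0$, with $j=1$ for even $k$
and $j=2$ for odd $k$. Two consecutive slices intersect, and the slices shrink to $x$.
Hence $|\phi-\phi(x)|\le4\sqrt n\,\lambda r$ on $S_0$. Now take $r=2|x-x'|$, and
perform the same construction around $x'$, starting with $j=2$. The first slice $S_0'$
meets $S_0$, and \eqref{lip} follows.

\emph{Conclusion.} If $\Hc(E)<\delta$, we cover $E\cup V$ by disjoint open balls $W_k$
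with $\sum\diam W_k\le c_n\delta\le c_n\eta$. A sphere $\partial W_k$ meets none of
these balls, so it does not meet $V$. By \eqref{lip}, the second sum in the statement
is at most $c_n\lambda\delta=c_n\eta$. It remains to take $\eta$ small.
\end{proof}

If $C$ is a compact subset of $[a,b]$ containing $a$ and $b$, we call \emph{holes} of
$C$ the connected components $]a_j,b_j[$ of $[a,b]\setminus C$.

\begin{lemma}\label{lem:cut}
For every $\eta>0$ there is $\delta>0$ with the following property. Let
$z:[a,b]\to\R^n$ be a path and let $U\subset[a,b]$ be a measurable set with
$\int_U|z'|\,dt<\delta$. Then there is a compact set $C\subset[a,b]$, containing $a$
and $b$, such that $C\cap U\subset\{a,b\}$ and whose holes satisfy
\[\sum_jD\big(z(a_j),z(b_j)\big)<\eta.\]
\end{lemma}
\begin{proof}
Choose $\eps$ with $\eps+2\omega(\eps)<\eta$, and let $\delta$ be given by
Lemma~\ref{lem:cover}. The set $U$ lies in a relatively open set on which the integral
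of $|z'|$ is less than $\delta$. The image of each component lies in a closed ball
whose diameter is the length of $z$ on that component. Hence $\Hc(z(U))<\delta$. Let
$W_1,W_2,\dots$ be the balls of Lemma~\ref{lem:cover} for $E=z(U)$.

We erase the part of $z$ between its first and its last visit to each ball. Let
$C_0=[a,b]$ and, for $k\ge1$, let $T_k=\{t\in C_{k-1}:\,z(t)\in W_k\}$. If $T_k$ is
empty, we set $C_k=C_{k-1}$. Otherwise we set
\[s_k=\inf T_k,\qquad t_k=\sup T_k,\qquad C_k=C_{k-1}\setminus\,]s_k,t_k[.\]
Then $s_k,t_k\in C_{k-1}$ and $z(s_k),z(t_k)\in\overline{W_k}$. We claim that
\begin{equation}\label{sphere}
z(s_k)\in\partial W_k\ \text{ unless }s_k=a,\qquad
z(t_k)\in\partial W_k\ \text{ unless }t_k=b.
\end{equation}
Suppose that $s_k>a$ and $z(s_k)\in W_k$. Since $W_k$ does not meet $\overline{W_i}$
for $i<k$, the time $s_k$ is not an end-point of one of the finitely many intervals
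already removed. So $C_{k-1}$, and then $T_k$, contains a left neighbourhood of $s_k$,
which is absurd. The case of $t_k$ is symmetric.

Let $C=\bigcap_kC_k$. If $t\in C\cap U$, then $z(t)\in W_k$ for some $k$. Hence $t$
is $s_k$ or $t_k$, and $t\in\{a,b\}$ by \eqref{sphere}.

For $i<k$, the interval $]s_i,t_i[$ is contained in $]s_k,t_k[$ or disjoint from it.
Consequently a hole $]a_j,b_j[$ of $C$ either is one of the intervals $]s_k,t_k[$, or
is the union of an infinite increasing sequence of them. In the second case
$z(a_j)=z(b_j)$, because $\diam W_k\to0$. Among the holes of the first kind, at most
two have $a$ or $b$ as an end-point, and each of these contributes at most
$\omega(\eps)$ to the sum. By \eqref{sphere}, the other ones contribute less than
$\eps$ altogether.
\end{proof}

\subsection{Gluing fragments}
A \emph{fragment} is a pair $(z,C)$, where $z$ is a path and $C$ is a measurable subset
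of its domain. We say that countably many fragments $(z_k,C_k)$ \emph{join} $x$ to $x'$
if the paths $z_k$ lie in a common bounded set, if
$\sum_k\int_{C_k}(1+|z_k'|)\,dt<+\infty$, and if
\begin{equation}\label{join}
\forall\psi\in C_c^\infty(\R^n)\qquad
\sum_k\int_{C_k}\nabla\psi(z_k)\cdot z_k'\,dt=\psi(x')-\psi(x).
\end{equation}
We shall check \eqref{join} by means of the following identity, valid for a path $z$
on $[a,b]$ and a compact set $C$ with holes $]a_j,b_j[$:
\begin{equation}\label{holes}
\psi(z(b))-\psi(z(a))=\int_C\nabla\psi(z)\cdot z'\,dt
+\sum_j\big(\psi(z(b_j))-\psi(z(a_j))\big).
\end{equation}

We recall a structure theorem of Federer \cite[4.2.25]{Federer}: a one-dimensional
integral current in $\R^n$ is a countable sum of oriented simple Lipschitz curves,
closed or not, in such a way that both the masses and the masses of the boundaries add
up.

\begin{lemma}\label{lem:glue}
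If the fragments $(z_k,C_k)$ join $x$ to $x'$, then there is a path $w$ from $x$ to
$x'$ such that $\Phi[w]\le\sum_k\Phi[z_k,C_k]$ for every Borel function $\Phi\ge0$.
\end{lemma}
\begin{proof}
If $x=x'$, we take a path of zero duration. Let $x\ne x'$. We discard the times at
which $z_k'=0$, together with a null set, and we split what is left. In this way we may
assume that each $C_k$ is compact and that $z_k$ is Lipschitz and injective on $C_k$,
with $z_k'\neq0$ there.

Integration along the fragments defines a rectifiable current $T$ with integer
multiplicity, finite mass and compact support. By the area formula, its vector density
with respect to the Hausdorff measure $\mathcal H^1$ is
\[\theta(\zeta)=\sum_k\ \sum_{t\in C_k,\ z_k(t)=\zeta}\frac{z_k'(t)}{|z_k'(t)|}.\]
By \eqref{join}, $\partial T$ is the difference of the Dirac masses at $x'$ and $x$.
So $T$ is an integral current, and one of the curves in its decomposition is an
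injective arc $\gamma:[0,l]\to\R^n$ from $x$ to $x'$, which we parametrize by length.
Since the masses add up, $\theta(\gamma(s))$ is a positive multiple of $\gamma'(s)$ for
almost every $s$. Two rectifiable curves have the same tangent line at
$\mathcal H^1$-almost every common point. Hence, for almost every $s$, there are $k$
and $t\in C_k$ such that
\[z_k(t)=\gamma(s),\qquad z_k'(t)=\sigma(s)\gamma'(s),\qquad\sigma(s)>0.\]
We take the least such $k$, which defines a measurable function $\sigma$. The area
formula gives
\begin{equation}\label{area}
\int_0^l\Phi\big(\gamma(s),\sigma(s)\gamma'(s)\big)\,\frac{ds}{\sigma(s)}
\le\sum_k\Phi[z_k,C_k].
\end{equation}
With $\Phi=1$, this shows that $\tau(s)=\int_0^s1/\sigma$ is absolutely continuous.
Since $\tau'>0$ a.e., so is its inverse. For the path $w=\gamma\circ\tau^{-1}$, the
quantity $\Phi[w]$ is the left-hand side of \eqref{area}.
\end{proof}

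\subsection{Proof of the controllability theorem}
We use the following theorem of Alberti \cite[Theorem 1]{Alberti}. Let
$O\subset\R^n$ be an open set of finite measure, let $f:O\to\R^n$ be Borel, and let
$\eps>0$. Then there is $u\in C^1(O)$ such that $\nabla u=f$ outside a set of measure
at most $\eps$. This will allow us to straighten a measurable vector field on a set of
positive measure.

\begin{lemma}\label{lem:penal}
Let $k\ge1$ and $G_k(z,v)=\min\{G(z,v),\,k\,g(z)|v|\}$. The infimum of $G_k[z]$ over
the paths $z$ from $x$ to $x'$ is at most $D(x,x')$.
\end{lemma}
\begin{proof}
Fix $x$ and denote this infimum by $\phi(x')$. Since $\phi(x)=0$, it is enough to show
that $\phi\in\mathcal S$. By Lemma~\ref{lem:omega}, $\phi$ is finite. For every path
$z$ on $[a,b]$, we have
\begin{equation}\label{dpp}
\phi(z(b))-\phi(z(a))\le G_k[z]\le k\int_a^bg(z)\,|z'|\,dt.
\end{equation}
Applied to the broken lines of Lemma~\ref{lem:omega}, this shows that $\phi$ is
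continuous. Applied to the lines parallel to the axes, it shows that
$\phi\in W^{1,1}_{\rm loc}$. We fix a Borel representative of $\nabla\phi$.

Suppose that $|\nabla\phi|>g$ on a bounded Borel set $E$ of positive measure. We may
assume that \eqref{Gg} holds on $E$. Taking $\xi=\nabla\phi(z)/|\nabla\phi(z)|$, we
find for each $z\in E$ a vector $v$ such that $G(z,v)<\nabla\phi(z)\cdot v$. By the
Jankov--von Neumann theorem \cite[Theorem 18.1]{Kechris}, a Borel set with non-empty
sections has a Lebesgue measurable selection. After removing a null set from $E$, we
obtain a Borel field $\rho$ such that
\begin{equation}\label{rho}
\forall z\in E\qquad G(z,\rho(z))<\nabla\phi(z)\cdot\rho(z).
\end{equation}
In particular $\rho\ne0$, and we can choose a Borel field of invertible matrices $A$ on
$E$ with $A\rho=e_1$. We apply Alberti's theorem to the rows of $A$, extended by zero
to a ball containing $E$. We get a map $u$ of class $C^1$, with values in $\R^n$, whose
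differential is $A$ on a set $E'\subset E$ of positive measure.

Let $z_0\in E'$ be a point of density of $E'$. Near $z_0$, the map $u$ has a
bi-Lipschitz inverse $\Gamma$ of class $C^1$, defined on a cube $Q$ centered at
$u(z_0)$. The set $Q'=\Gamma^{-1}(E')$ has positive measure, and
$\partial_1\Gamma=\rho(\Gamma)$ on $Q'$. The function $\phi\circ\Gamma$ is continuous
and belongs to $W^{1,1}(Q)$. The function $G_k(\Gamma,\partial_1\Gamma)$ is integrable
on $Q$, since it is at most a multiple of $g\circ\Gamma$. We apply \eqref{dpp} to the
images under $\Gamma$ of the segments parallel to $e_1$, and we differentiate. This
gives
\[\nabla\phi(\Gamma)\cdot\partial_1\Gamma=\partial_1(\phi\circ\Gamma)
\le G_k(\Gamma,\partial_1\Gamma)\le G(\Gamma,\partial_1\Gamma)
\quad\text{a.e. on }Q.\]
On $Q'$, this contradicts \eqref{rho}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:control}]
\emph{One step.} Let $x,x'\in\R^n$ and $\eta>0$. Let $\delta$ be given by
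Lemma~\ref{lem:cut}, and take $k\ge1$ with $D(x,x')+\eta<k\delta$. By
Lemma~\ref{lem:penal}, there is a path $z$ from $x$ to $x'$ with
$G_k[z]\le D(x,x')+\eta$. Its length is at most $D(x,x')+\eta$, because
$G_k(z,v)\ge|v|$. On the set $U=\{t:\,G_k(z,z')<G(z,z')\}$ we have
$G_k(z,z')\ge k|z'|$, whence $\int_U|z'|\,dt<\delta$. Lemma~\ref{lem:cut} yields a
compact set $C$ such that
\begin{equation}\label{step}
G[z,C]\le D(x,x')+\eta,\qquad\sum_jD\big(z(a_j),z(b_j)\big)<\eta.
\end{equation}
This step replaces the pair $(x,x')$ by the fragment $(z,C)$ and by the new pairs
$(z(a_j),z(b_j))$.

\emph{Iteration.} Generation $0$ consists of the pair $(x,x')$. We apply the step to
each pair of generation $m$, with values of $\eta$ whose sum is at most
$2^{-m-2}\eps$. The new pairs form generation $m+1$. Let $d_m$ be the sum of $D$ over
the pairs of generation $m$. By \eqref{step}, $d_{m+1}\le2^{-m-2}\eps$, and the
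fragments produced at this stage have a total cost at most $d_m+2^{-m-2}\eps$. The
family $(z_i,C_i)$ of all the fragments thus satisfies
\[\sum_iG[z_i,C_i]\le D(x,x')+\eps.\]
The total length of the paths $z_i$ obeys the same bound, so they stay within this
distance of $x$. By \eqref{holes}, the fragments of the generations $0,\dots,m$ satisfy
\eqref{join} up to an error at most $\|\nabla\psi\|_\infty d_{m+1}$, which tends to
$0$. Since $1+|v|\le2G(z,v)$, the whole family joins $x$ to $x'$. We conclude with
Lemma~\ref{lem:glue}.
\end{proof}

\section{Non-occurrence of the Lavrentiev gap and phenomenon}
\subsection{Non-occurrence of the gap}
Let $1\le p<+\infty$. At a given trajectory $y\in W^{1,p}(I,\R^n)$, only a local form
of (H) is needed.
\begin{CondHy}
On some bounded open set $\Omega$ containing $y(I)$, the Lagrangian $L$ has a gauge
satisfying \eqref{H1} and \eqref{H2}.
\end{CondHy}

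\begin{theorem}[\textbf{Non-occurrence of the Lavrentiev gap}]\label{thm:main}
Let $y\in W^{1,p}(I,\R^n)$ be an admissible trajectory with $F(y)<+\infty$, and assume
(H$_y$). Then:
\begin{enumerate}
\item there is no Lavrentiev gap at $y$ for (P);
\item if $L$ is finite on $y(I)\times\R^n$, there is no Lavrentiev gap at $y$ for
(P$'$).
\end{enumerate}
\end{theorem}

\begin{remark}
The additional assumption in Claim 2 cannot be simply dropped. In an example of
Alberti, reported in \cite{M1}, an extended valued Lagrangian satisfies (B) and
exhibits the phenomenon for (P$'$).
\end{remark}

Let $\Omega$ be as in (H$_y$), let $g_0$ be the gauge, and let $M$ be the constant in
\eqref{gauge}. We set
\[G(z,v)=\begin{cases}
M(1+L(z,v))&\text{if }z\in\Omega,\ |v|\le M,\\
M&\text{if }z\notin\Omega,\ |v|\le M,\\
+\infty&\text{if }|v|>M.\end{cases}\]
We also set $g=\max\{1,Mg_0\}$ in $\Omega$ and $g=1$ elsewhere. The functions $G$ and
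$g$ fulfill the assumptions of Section~\ref{sec:control}. We say that a Borel function
$\Phi\ge0$ is \emph{dominated} if $\Phi\le c_\Phi G$ on $\Omega\times\R^n$ for some
constant $c_\Phi>0$. This is the case for $L$, and for the locally bounded functions
of $v$ alone.

Cutting and gluing may suppress large parts of a trajectory, and may change the order
of the remaining ones. We keep this under control by working on the intervals of a fine
subdivision and by comparing lengths. The times at which the trajectory is at rest are
treated separately.

\begin{lemma}\label{lem:local}
Let $y:[a,b]\to\Omega$, $a<b$, be a path of class $W^{1,p}$ with $L[y]<+\infty$. Let
$u\in\R^n$ and $\Psi(z,v)=|v-u|^p$.
\begin{enumerate}
\item There are Lipschitz paths $w_h$ from $y(a)$ to $y(b)$, with durations $T_h$, such
that
\begin{equation}\label{conv}
T_h\to b-a,\qquad L[w_h]\to L[y],\qquad\Psi[w_h]\to\Psi[y],
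\end{equation}
\begin{equation}\label{equi}
\lim_{m\to+\infty}\ \limsup_{h\to+\infty}\ (L-m)^+[w_h]=0.
\end{equation}
\item If $L$ is finite on $y([a,b])\times\R^n$, there are Lipschitz paths from $y(a)$
to $y(b)$ which satisfy \eqref{conv} with $T_h=b-a$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $N=\{t:\,y'(t)\ne0\}$ and $Z=\{t:\,y'(t)=0\}$.

\emph{One interval.} Let $[s,t]\subset[a,b]$ and
$0<\eta<\dist(y([a,b]),\partial\Omega)$. We claim that there is a Lipschitz path $w$
from $y(s)$ to $y(t)$ such that, for every dominated $\Phi$,
\begin{equation}\label{one}
\Phi[w]\le\Phi\big[y,N\cap[s,t]\big]+c_\Phi\,\eta.
\end{equation}
For $k$ large, Lemma~\ref{lem:cut} applies to the restriction of $y$ to $[s,t]$ and to
$U=\{|y'|>k\}$. It gives a compact set $C$ such that $|y'|\le k$ a.e. on $C$ and
$\sum_jD(y(a_j),y(b_j))<\eta$. By Theorem~\ref{thm:control}, there are paths $z_j$ from
$y(a_j)$ to $y(b_j)$ with $\sum_jG[z_j]<\eta$. They are $M$-Lipschitz, and they stay in
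$\Omega$ because their lengths are less than $\eta$. By \eqref{holes}, these paths and
the fragment $(y,C\cap N)$ join $y(s)$ to $y(t)$. Lemma~\ref{lem:glue} provides a path
$w$ such that
\[\Phi[w]\le\Phi[y,C\cap N]+\sum_j\Phi[z_j]\]
for every Borel $\Phi\ge0$. This implies \eqref{one}. Taking for $\Phi$ the indicator
function of $\{|v|>\max\{k,M\}\}$, we see that $w$ is Lipschitz.

\emph{The moving part.} If $|Z|>0$, we choose $s_-,s_+\in Z$ such that the mean value
of $L(y,0)$ on $Z$ lies between the finite numbers $L(y(s_-),0)$ and $L(y(s_+),0)$. For
each $h\ge1$, we take a subdivision $(t_i)$ of $[a,b]$, containing $s_-$ and $s_+$ if
$|Z|>0$, such that
\[\sum_i|y(t_i)-y(t_{i-1})|\ge\int_a^b|y'|\,dt-\frac1h.\]
We apply \eqref{one} on each interval of the subdivision, with values of $\eta$ whose
sum is at most $1/h$, and we concatenate. We obtain a Lipschitz path $\bar w_h$ passing
through the points $y(t_i)$ in their order. Hence, for every dominated $\Phi$,
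\begin{equation}\label{two}
\Phi[\bar w_h]\le\Phi[y,N]+\frac{c_\Phi}h,\qquad
\int|\bar w_h'|\,dt\ge\int_N|y'|\,dt-\frac1h.
\end{equation}
Let $\Phi_m(z,v)=\min\{\Phi(z,v),m|v|\}$. The function $m|v|-\Phi_m$ is non-negative
and dominated, so \eqref{two} yields
\[\liminf_{h\to+\infty}\Phi[\bar w_h]\ge
\liminf_{h\to+\infty}\Big(m\int|\bar w_h'|\,dt-(m|v|-\Phi_m)[\bar w_h]\Big)
\ge\Phi_m[y,N].\]
As $y'\ne0$ on $N$, the last term tends to $\Phi[y,N]$ when $m\to+\infty$. We have
proved that
\begin{equation}\label{moving}
\Phi[\bar w_h]\to\Phi[y,N]\qquad\text{for every dominated }\Phi.
\end{equation}

\emph{The resting part.} If $|Z|=0$, we set $w_h=\bar w_h$. Otherwise there are
$\tau_-,\tau_+\ge0$ such that
\[\tau_-+\tau_+=|Z|,\qquad\tau_-L(y(s_-),0)+\tau_+L(y(s_+),0)=L[y,Z].\]
We obtain $w_h$ by inserting in $\bar w_h$ a stop of duration $\tau_-$ at $y(s_-)$ and
a stop of duration $\tau_+$ at $y(s_+)$. For $\Phi=1$, $L$ or $\Psi$, the stops
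contribute exactly $\Phi[y,Z]$, and \eqref{conv} follows from \eqref{moving}. For
$\Phi=(L-m)^+$ with $m$ large, they contribute nothing, and \eqref{equi} follows as
well. This proves Claim 1.

\emph{Exact duration.} We first save some time by doubling the speed on a small set, as
is done in \cite{CM2}. Choose $k$ such that $\{t:\,L(y,2y')\le k\}$ has positive
measure. For small $\eta>0$, let $E_\eta$ be a subset of it of measure $2\eta$. Let
$y_\eta$ be the reparametrization of $y$ which runs twice as fast on $E_\eta$. Its
duration is $b-a-\eta$ and, for $\Phi=L$ or $\Psi$,
\[\Phi[y_\eta]=\Phi[y]+\int_{E_\eta}\Big(\frac12\Phi(y,2y')-\Phi(y,y')\Big)\,dt
\ \to\ \Phi[y]\quad\text{as }\eta\to0.\]
Claim 1, applied to $y_\eta$, gives a Lipschitz path from $y(a)$ to $y(b)$ for which
the duration and the integrals of $L$ and $\Psi$ differ from those of $y_\eta$ by less
than $\eta$. A final stop at $y(b)$, shorter than $2\eta$, brings the duration to
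$b-a$. Since $L(y(b),0)$ is finite, Claim 2 follows by letting $\eta\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\eps>0$. By a diagonal argument, it is enough to find admissible Lipschitz maps
$y_h$ such that
\begin{equation}\label{goal}
F(y_h)\to F(y),\qquad\limsup_{h\to+\infty}\|y_h'-y'\|_{L^p(I)}\le2\eps.
\end{equation}
Choose a step function $u$, with values $u_i$ on the intervals $J_i$ of a subdivision
of $I$, such that $\|y'-u\|_{L^p(I)}\le\eps$. We apply Lemma~\ref{lem:local} on each
$J_i$, with the vector $u_i$, and we concatenate. We obtain Lipschitz paths
$w_h:[0,T_h]\to\R^n$ from $y(0)$ to $y(1)$, with $T_h\to1$ and $L[w_h]\to F(y)$.

Let $u^h$ be the step function equal to $u_i$ on the time interval occupied by the
$i$-th portion of $w_h$. We extend $u$, $u^h$, $y'$ and $w_h'$ by zero to
$[0,+\infty[$. By \eqref{conv}, we have $u^h\to u$ in $L^p$ and
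$\|w_h'-u^h\|_{L^p}\to\|y'-u\|_{L^p}$. Therefore
\[\limsup_{h\to+\infty}\|w_h'-y'\|_{L^p(0,+\infty)}\le2\eps.\]
Under the assumption of Claim 2 we can have $T_h=1$, and then $y_h=w_h$ satisfies
\eqref{goal}.

We turn to Claim 1, for which \eqref{equi} is available. There are two cases.

a) If $T_h\ge1$, let $y_h$ be the restriction of $w_h$ to $I$. For every $m$, the
energy that is lost is at most $m(T_h-1)+(L-m)^+[w_h]$. By \eqref{equi}, it tends to
$0$.

b) If $T_h<1$, we extend $w_h$. By Theorem~\ref{thm:control} and
Lemma~\ref{lem:omega}, there is a path $z:[0,T]\to\Omega$, from $y(1)$ to a different
point nearby, with $G[z]<+\infty$. It is Lipschitz, $L[z]<+\infty$ and $T>0$. For $h$
large, we set $y_h=w_h$ on $[0,T_h]$ and $y_h(t)=z(t-T_h)$ on $[T_h,1]$. Since $z$ does
not depend on $h$, the integrals of $L(y_h,y_h')$ and of $|y_h'|^p$ over $[T_h,1]$ tend
to $0$.

In both cases $y_h$ is Lipschitz and $y_h(0)=y(0)$, and \eqref{goal} holds.
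\end{proof}

\begin{remark}
The same proof deals with the gap between $W^{1,p}$ and $W^{1,q}$, $p<q<+\infty$, which
is left aside in \cite[\S2.2]{CM}. In \eqref{gauge}, drop the constraint $|v|\le M$ and
replace $1+L(z,v)$ by $1+|v|^q+L(z,v)$. If (H$_y$) holds in this weaker sense, then
Theorem~\ref{thm:main} holds with approximating maps in $W^{1,q}(I,\R^n)$. One takes
$G=1+|v|^q+L$ and $g=\max\{1,g_0\}$ over $\Omega$, and $G=1+|v|^q$ and $g=2$ elsewhere.
The paths $w$ in \eqref{one} then satisfy $\int|w'|^q\,dt\le k^q(t-s)+\eta$, and the
rest is unchanged.
\end{remark}

\subsection{Non-occurrence of the phenomenon}
\begin{corollary}[\textbf{Non-occurrence of the Lavrentiev phenomenon}]\label{cor:phen}
Under Condition (H), there is no Lavrentiev phenomenon for (P). If in addition $L$ is
real valued, there is none for (P$'$).
\end{corollary}
\begin{proof}
Condition (H) implies (H$_y$) for every $y$. By Theorem~\ref{thm:main} with $p=1$,
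each finite value of $F$ on an admissible map is a limit of values of $F$ on admissible
Lipschitz maps.
\end{proof}

Together with the examples of Section~\ref{sec:examples}, this determines exactly which
bounds on the size of the level sets of a gauge prevent the phenomenon. Let
$\alpha,\beta$ be positive non-increasing functions on $]0,+\infty[$. We denote by
$\mathcal L(\alpha,\beta)$ the class of the Borel Lagrangians having a gauge $g$ on
$\R^n$ such that, for all large $\lambda$,
\[|\{g>\lambda\}|^{1/n}\le\alpha(\lambda),\qquad\Hc(\{g>\lambda\})\le\beta(\lambda).\]
Since $|E|^{1/n}\le\Hc(E)$, with equality if $n=1$, it is not restrictive to assume that
$\alpha\le\beta$, and that $\alpha=\beta$ if $n=1$. We do so.

\begin{corollary}[\textbf{Optimality}]\label{cor:iff}
The following statements are equivalent:
\begin{enumerate}
\item no Lagrangian in $\mathcal L(\alpha,\beta)$ exhibits the phenomenon for (P);
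\item no real valued Lagrangian in $\mathcal L(\alpha,\beta)$, convex in $v$, exhibits
the phenomenon for (P);
\item $\displaystyle\int^{+\infty}\alpha(\lambda)\,d\lambda<+\infty$ and
$\displaystyle\liminf_{\lambda\to+\infty}\lambda\beta(\lambda)=0$.
\end{enumerate}
\end{corollary}
\begin{proof}
By Corollary~\ref{cor:phen}, 3 implies 1, and 1 implies 2. Suppose that 3 fails. If the
integral diverges, then Proposition~\ref{prop:point} contradicts 2. If it converges,
then $\liminf\lambda\beta(\lambda)>0$, so that $\alpha\ne\beta$ and $n\ge2$. In this
case Proposition~\ref{prop:cantor}, with $\ell$ small, contradicts 2.
\end{proof}

We end with some cases in which (H) is easy to check.

\begin{corollary}\label{cor:spaces}
Condition (H) holds if, on every ball, $L$ has a gauge which is the restriction of a
function belonging to one of the following spaces:
\begin{enumerate}
\item $L^\infty(\R^n)$, for any $n$;
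\item $L^1(\R)$, if $n=1$;
\item $BV(\R^2)$, if $n=2$;
\item $W^{1,r}(\R^n)$ with $r>n-1$, if $n\ge3$.
\end{enumerate}
\end{corollary}
\begin{proof}
We may assume that this function $g$ is non-negative with compact support, and we may
set it equal to $0$ on any null set. Both \eqref{H1} and \eqref{H2} follow from
\[\int^{+\infty}\Hc(\{g>\lambda\})\,d\lambda<+\infty.\]
This is clear in Cases 1 and 2. In Case 3, we set $g=0$ outside its Lebesgue points, so
that $\{g>\lambda\}$ has density $1$ at each of its points. By the boxing inequality
\cite[4.5.4]{Federer}, the content of such a bounded planar set is at most a constant
times its perimeter. The coarea formula concludes.

In Case 4, we may assume that $r<+\infty$ and that
$g(z)\le c_n\int|\nabla g(\zeta)|\,|z-\zeta|^{1-n}d\zeta$ everywhere. Suppose that
$\int_{B(z,s)}|\nabla g|^r\le ts$ for all $s>0$. By H\"older's inequality, the dyadic
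annulus of radius $s$ around $z$ contributes at most a multiple of
$t^{1/r}s^{1-(n-1)/r}$ to this integral. Hence $g(z)\le Ct^{1/r}$, where $C$ depends on
$n$, $r$ and the support of $g$. By Vitali's covering lemma, the remaining points $z$
form a set of content at most $10\,\|\nabla g\|_r^r/t$. Thus
$\Hc(\{g>\lambda\})=O(\lambda^{-r})$, with $r>1$.
\end{proof}

Case 1 gives the vectorial form of Condition (R). It is enough that $L$ be locally
bounded on the graphs of finitely many locally bounded Borel vector fields, whose
convex hull contains a ball around the origin of locally uniform radius. For instance,
it is enough that $L(\cdot,v_i)\in L^\infty_{\rm loc}$ for the $n+1$ vertices $v_i$ of
a simplex having $0$ in its interior. Case 2 shows that in (R) itself, the functions
$\rho^-<0<\rho^+$ need only be Borel and locally bounded, with
$(1+L(z,\rho^\pm(z)))/|\rho^\pm(z)|$ locally integrable. Case 3 applies in the plane to
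$|v|^2+V(z)$ with $0\le V\in BV_{\rm loc}$, and to $|v-b(z)|^2$ with
$b\in W^{1,2}_{\rm loc}$, whatever Borel representatives of $V$ and $b$ are chosen. In
Case 4, the exponent $r=n-1$ cannot be reached, by Remark~\ref{rem:sobolev}.

\end{document}
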